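# Structured spinners for explicit and universal symmetrization of convex bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Klartag proved that $O(n)$ Minkowski symmetrizations turn any convex body in $\mathbb R^n$ into an approximate Euclidean ball. His proof needs random directions, and its explicit part only bounds the diameter, after $O(n\log^*n)$ steps. We remove the randomness. One fixed list of $2n$ directions, a coordinate basis and a Hadamard-type basis, rounds every convex body in high dimension after a number of passes that depends only on the accuracy. Four bases already bound the diameter by a constant times the mean width, and three do not. A second explicit sequence reaches any accuracy $\varepsilon$ in $O(n\log^2(1/\varepsilon))$ steps, while every body-independent sequence needs $\Omega(n\log(1/\varepsilon))$. The same directions work for Steiner symmetrization, through a dimension-free converse to the inclusion of the Steiner symmetral in the Minkowski symmetral. The method extends the analysis of structured spinners by Bojarski et al. from functions of a few projections to arbitrary norms.

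## 1 Introduction

Many geometric inequalities are proved by symmetrizing a convex body in one direction after another until it is nearly a ball. Two operations are standard. The *Minkowski symmetral* $\tau_uK$ is the Minkowski average of $K$ and its reflection in $u^\perp$. The *Steiner symmetral* $S_uK$ is obtained by centering on $u^\perp$ every chord of $K$ parallel to $u$.

Classical fixed sequences of directions converge for every body, but their analyses give no useful rate in high dimension. The short sequences of [K02, K04] come from probabilistic arguments. This leaves a derandomization problem:

> Is there an explicit sequence of $O(n)$ directions, the same for all bodies, that turns every convex body into an approximate ball?

We show that there is. Minkowski symmetrization along an orthonormal basis averages the support function over sign changes. Alternating two bases therefore averages it over a product $D_tH\cdots HD_2HD_1$ of a fixed rotation and random diagonal matrices. Such products are the main example of the *structured spinners* of Bojarski et al. [B+]. Their idea is to give each block one task: balancing the input, making certain vectors nearly orthogonal, and projecting a random vector onto those vectors. We follow this plan. A norm depends on all $n$ coordinates, so we need near-orthogonality at all scales at once.

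Our contributions are:

- An explicit, body-independent sequence of $O_\varepsilon(n)$ Minkowski symmetrizations that brings every convex body within $1\pm\varepsilon$ of a ball.
- The exact number of alternating coordinate and Walsh bases needed to bound the diameter. It is four, and the previous bound was $O(\log^*n)$.
- A comparison theorem that transfers these sequences to Steiner symmetrization.
- A lower bound for all body-independent sequences, which our explicit Minkowski sequence meets up to one factor of $\log(1/\varepsilon)$.

## 2 Related work

Bourgain, Lindenstrauss and Milman [BLM] showed that $O(n\log n)+C(\varepsilon)n$ random Minkowski symmetrizations suffice. Klartag [K02] reduced this to $5n$, with an error tending to zero with $n$. That paper is the closest to ours. It already uses Walsh bases and writes the symmetrized norm as an average over signs. It observes that $\log^*n$ successive Walsh bases bound the diameter of all bodies simultaneously, and it relies on a random choice to finish the rounding. In [K04], Klartag obtained accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ Haar-random bases.

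For Steiner symmetrization, Klartag and Milman [KM] reach a bounded ratio of circumradius to inradius in $3n$ steps. Accuracy $\varepsilon$ is reached in $O(n^4\log^2(1/\varepsilon))$ steps in [K04]. In both results the directions depend on the body. Convergence along fixed directions was studied by Eggleston, by Brascamp, Lieb and Luttinger, and by Klain. Burchard and Fortier [BF] survey this work and ask whether adapting the sequence helps.

On the side of structured matrices, the balancing step goes back to Ailon and Chazelle [AC]. The combination of balancing, the Hanson–Wright inequality and a central limit theorem is from [B+]. The theorems there concern low-dimensional marginals, so we use their scheme rather than their statements. Zilca and Mendelson [ZM] study how well two Hadamard stages imitate a uniform rotation.

We borrow three further devices. Maurey's sampling argument is used as in work on restricted isometries [RV, HR]. Contracting couplings for random rotations appear in Oliveira's analysis of Kac's walk [O]. The sequential coupling of biased signs to uniform signs is Marton's [M].

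## 3 The family of spinner schedules

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants. We write $B$ and $B_1$ for the Euclidean and $\ell_1$ unit balls, $\sigma$ for the uniform probability measure on the sphere, and $\circ$ for the entrywise product. The support function of a convex body $K$ is $h_K$, and $M(K)=\int h_K\,d\sigma$.

Both symmetrizations preserve inclusions and fix centered balls, and $S_uK\subset\tau_uK$. The first preserves volume and the second preserves $M$.

A *system* is an ordered orthonormal set. Its *sign matrix* multiplies each of its vectors by an independent uniform sign and fixes their orthogonal complement. A *schedule* $\mathcal U$ is a list of $T$ systems, so it has at most $nT$ directions. Symmetrizing along them in order gives $\tau_{\mathcal U}K$ or $S_{\mathcal U}K$. The *spinner* of $\mathcal U$ is the product $Q=Q_1\cdots Q_T$ of its independent sign matrices. By induction,
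$$h_{\tau_{\mathcal U}K}(x)=\mathbb E\,h_K(Qx).\tag{1}$$
The signs only express an average. The directions are deterministic.

**Definition 1.** A schedule is *$\alpha$-mixing* if $|\mathbb E\varphi(Qx)-\int\varphi\,d\sigma|\le\alpha$ for every unit vector $x$ and every 1-Lipschitz function $\varphi$.

Let $H$ be the Hartley matrix
$$H_{jl}=n^{-1/2}\big(\cos(2\pi jl/n)+\sin(2\pi jl/n)\big).$$
If $n$ is a power of two, $H$ may also be the normalized Walsh–Hadamard matrix. Both are symmetric and orthogonal, with entries at most $\sqrt{2/n}$ in absolute value.

**Definition 2.** The *cyclic schedule* $\mathcal C_t$ consists of $t$ bases, alternately the coordinate basis and the columns of $H$, starting with the coordinate basis.

For this schedule, $Qx$ has the law of $D_tH\cdots HD_1x'$. Here the $D_i$ are independent diagonal sign matrices, and $x'$ is $x$ for odd $t$ and $Hx$ for even $t$.

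**Lemma 1.** *The schedule $\mathcal C_t$ is $C(t^{-1}+n^{-1/18})$-mixing.*

### 3.1 The role of the blocks

Mixing alone is not enough, because $h_K$ can have Lipschitz constant of order $\sqrt n\,M(K)$. Four blocks repair this.

The block $HD_1$ balances the input. Let $v$ be the output of the next block $HD_2$. The coordinates of $HD_3v$ are the projections of a sign vector onto the vectors $H_j\circ v$, where $H_j$ are the rows of $H$. The second block gives any $k$ of these vectors the upper norm bound of an orthonormal family, apart from an $\ell_1$ error of order $\sqrt k$. The third block then produces coordinates with the joint tail bounds of independent Gaussians. Finally, $D_4$ converts these bounds into subgaussianity in every direction.

### 3.2 Stacking systems into phases

For higher accuracy we replace signs by roots of unity. Fix $q\ge1$. Let $W$ be a coordinate subspace of dimension $2m$, identified with $\mathbb C^m$ by pairing consecutive coordinates. The *phase layer* of a complex orthonormal basis $v_1,\dots,v_m$ consists of the systems
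$$(e^{i\pi/2^p}v_1,\dots,e^{i\pi/2^p}v_m),\qquad p=0,\dots,q.$$
A *round on $W$* consists of the phase layer of the discrete Fourier basis, then that of the standard basis, and then, if $W$ is a hyperplane, its unit normal.

**Definition 3.** The *dyadic schedule* $\mathcal D_q$ consists of $2q$ rounds. For even $n$, all are on $\mathbb R^n$. For odd $n$, they alternate between $e_1^\perp$ and $e_n^\perp$, in this order.

**Lemma 2.** *The schedule $\mathcal D_q$ has at most $Cq^2$ systems and is $Ce^{-cq}$-mixing.*

## 4 Theoretical results

All proofs are in the Supplement.

### 4.1 Minkowski setting

**Theorem 1 (four bases).** *Every convex body $K\subset\mathbb R^n$ satisfies*
$$\tau_{\mathcal C_4}K\subset C\,M(K)B.$$
*For the Walsh–Hadamard matrix and $n\ge16$, there is a symmetric convex body $K$ such that $\tau_{\mathcal C_3}K$ has circumradius at least $c\sqrt{\log\log n}\,M(K)$.*

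Thus the iterated logarithms in [K02] are necessary at the third basis and disappear at the fourth. Combining Theorem 1 with mixing gives the main result.

**Theorem 2 (explicit universal rounding).** *Let $0<\varepsilon<1$, and let $\mathcal U$ be either of the following schedules:*

*(a) $\mathcal C_t$ with $t\ge C/\varepsilon$, provided that $\varepsilon\ge Cn^{-1/18}$;*

*(b) $\mathcal C_4$ followed by $\mathcal D_q$, where $q=\lceil C\log(2/\varepsilon)\rceil$.*

*Then every convex body $K\subset\mathbb R^n$ satisfies*
$$(1-\varepsilon)M(K)B\subset\tau_{\mathcal U}K\subset(1+\varepsilon)M(K)B.$$
*Schedule (b) has $O(n\log^2(2/\varepsilon))$ directions and needs no restriction on $n$ or $\varepsilon$.*

### 4.2 Steiner setting

The inclusion $S_{\mathcal U}K\subset\tau_{\mathcal U}K$ controls a Steiner symmetral from outside. The next theorem controls it from inside. The loss depends on the number of systems and not on the dimension.

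**Theorem 3.** *If $B\subset K\subset2B$ and $\mathcal U$ has $T$ systems, then for every unit vector $x$,*
$$h_{\tau_{\mathcal U}K}(x)-1\le13\,T^{3/4}\big(h_{S_{\mathcal U}K}(x)-1\big)^{1/4}.$$

Call $K$ *$\kappa$-round* if $rB\subset K\subset\kappa rB$ for some $r>0$.

**Theorem 4.** *Let $\kappa\ge2$ and $0<\varepsilon<1$. Steiner symmetrization along either of the following schedules makes every $\kappa$-round body $(1+\varepsilon)$-round:*

*(a) $\mathcal C_t$ with $t\ge C(\log\kappa+\varepsilon^{-7})$, provided that $\varepsilon\ge Cn^{-1/18}$;*

*(b) an explicit concatenation of dyadic schedules with at most $Cn(\log\kappa+\varepsilon^{-4})$ directions.*

**Remark 1.** Some dependence on $\kappa$ is unavoidable. Suppose $K$ has width at most $\delta$ in direction $v$. If $u\perp v$, the same holds for $S_uK$. Otherwise $S_uK$ has width at most $\delta/|\langle u,v\rangle|$ in direction $u$. A fixed finite sequence therefore cannot round arbitrarily thin bodies of volume one.

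### 4.3 The price of universality

**Theorem 5.** *For any $N$ directions there is a symmetric convex body $K$ with $B\subset K\subset2B$ and the following property. After Minkowski or Steiner symmetrization along these directions, its ratio of circumradius to inradius is at least*
$$1+\tfrac14\,4^{-(N+2)/(n-1)}.$$

So $N\ge cn\log(1/\varepsilon)$ is necessary for small $\varepsilon$. In particular, the vanishing error of Klartag's $5n$ symmetrizations cannot be attained by one sequence for all bodies.

**Remark 2.** We do not know whether the square on the logarithm in Theorem 2(b) can be removed by an explicit sequence. We do not claim that the other powers of $\varepsilon$ are optimal.

## References

[AC] N. Ailon, B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. STOC 2006.

[B+] M. Bojarski, A. Choromanska, K. Choromanski, F. Fagan, C. Gouy-Pailler, A. Morvan, N. Sakr, T. Sarlos, J. Atif. Structured adaptive and random spinners for fast machine learning computations. arXiv:1610.06209.

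[BF] A. Burchard, M. Fortier. Random polarizations. Adv. Math. 234 (2013).

[BLM] J. Bourgain, J. Lindenstrauss, V. Milman. Minkowski sums and symmetrizations. Lecture Notes in Math. 1317 (1988).

[dG] V. de la Peña, E. Giné. *Decoupling*. Springer, 1999.

[HR] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA 2016.

[K02] B. Klartag. 5n Minkowski symmetrizations suffice to arrive at an approximate Euclidean ball. Ann. of Math. 156 (2002).

[K04] B. Klartag. Rate of convergence of geometric symmetrizations. Geom. Funct. Anal. 14 (2004).

[KM] B. Klartag, V. Milman. Isomorphic Steiner symmetrization. Invent. Math. 153 (2003).

[M] K. Marton. A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal. 6 (1996).

[O] R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. Ann. Appl. Probab. 19 (2009).

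[RV] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61 (2008).

[T] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[V] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZM] T. Zilca, G. Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418.

---

# Supplementary Material

We use four standard results. Here $\epsilon$ is a uniform sign vector and $G$ is a standard Gaussian vector.

- **Hanson–Wright inequality** [V]. For $s>0$,
$$\mathbb P(\epsilon^TA\epsilon>\operatorname{tr}A+s)\le2\exp\big(-c\min(s^2/\|A\|_F^2,\ s/\|A\|)\big).$$
- **Talagrand's comparison theorem** [T, V]. If $\mathbb Ee^{\langle a,Z\rangle}\le e^{\lambda^2|a|^2}$ for all $a$, then $\mathbb Eh(Z)\le C\lambda\,\mathbb Eh(G)$ for every norm $h$.
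- **Moment equivalence** [dG, Chapter 3]. A vector-valued homogeneous Rademacher chaos $X$ of degree $d$ satisfies $(\mathbb Eh(X)^2)^{1/2}\le C_d\,\mathbb Eh(X)$ for every norm $h$. The same holds for scalar multilinear forms of degree two in independent uniform phases and their conjugates.
- **Sudakov minoration for signs** [T]. If $a_1,\dots,a_N$ are pairwise at distance at least 1 and $\|a_j\|_\infty\le b$, then $\mathbb E\max_j\langle a_j,\epsilon\rangle\ge c\min(\sqrt{\log N},1/b)$.

## A.1 Proof of Theorem 1

The proof follows the blocks in the order of Section 3.1. Most of the work is in the second block. There a direct union bound handles the small entries of $Hf$, for sparse $f$. For the large entries we show that only a few patterns can occur.

**Lemma 3.** *For every $p\in(0,1)$ there is $A=A(p)$ with the following property. Let $|x|=\sqrt n$, $u=HD_1x$ and $v=HD_2u$. With probability at least $1-p$, for every $k\le n$ and every unit vector $f$ with at most $k$ nonzero entries,*
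$$(Hf)\circ v\in A(\sqrt k\,B_1+B).\tag{2}$$

**Proof.** In this proof $C$ may depend on $p$.

*Step 1: balancing.* Each coordinate of $u$, and each coordinate of $v$ given $u$, is a Rademacher sum of variance at most 2. Hence $\mathbb Ee^{u_j^2/8}$ and $\mathbb Ee^{v_j^2/8}$ are at most $\sqrt2$. Put $\Lambda=6/p$. With probability at least $1-p/2$,
$$\sum_je^{u_j^2/8}\le\Lambda n,\qquad \sum_je^{v_j^2/8}\le\Lambda n.\tag{3}$$
Fix $u$ satisfying the first bound. All probabilities below, apart from the auxiliary sampling in Step 4, refer to $D_2$.

Fix $k$ and put $L=\log(en/k)$. Let $L_0$ be a large constant depending on $p$. If $L<L_0$, then $\|(Hf)\circ v\|_1\le\sqrt n\le C\sqrt k$, and (2) holds. So assume $L\ge L_0$. This also makes $n$ as large as we need.

Write $u=u'+u''$, where $u'$ keeps the entries of absolute value at most $4\sqrt L$. Since $s^2\le16e^{s^2/16}$,
$$|u''|^2\le16e^{-L}\Lambda n\le Ck.$$
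Thus $v'=HD_2u'$ satisfies $|v-v'|\le C\sqrt k$. By Jensen's inequality, the second bound in (3) gives $|v_J|^2\le8|J|\log(\Lambda n/|J|)$ for every index set $J$. Consequently, under (3),
$$|v'_J|\le C\sqrt k\quad\text{whenever }|J|\le3k/L.\tag{4}$$

*Step 2: one vector.* Let $|a|\le1$ and $\|a\|_\infty^2\le\omega$. Then $|a\circ v'|^2$ is a positive semidefinite quadratic form in the signs of $D_2$. Its trace is at most 2 and its operator norm is at most $16\omega L$. Its squared Frobenius norm is therefore at most $32\omega L$. By Hanson–Wright,
$$\mathbb P(|a\circ v'|^2>3)\le2e^{-c/(\omega L)}.\tag{5}$$

*Step 3: small entries.* Take a $\sqrt{k/n}$-net $\mathcal N$ in the set of $k$-sparse unit vectors, with
$$|\mathcal N|\le\binom nk\big(3\sqrt{n/k}\big)^k\le e^{3kL}.$$
Replacing $f$ by a nearest net point changes $(Hf)\circ v$ by at most $\sqrt k$ in $\ell_1$. It suffices to treat $b=Hf$ for $f\in\mathcal N$.

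Put $\lambda=(kL^3)^{-1/2}$, and let $b^{\rm sm}$ keep the entries of $b$ of absolute value at most $\lambda$. By (5), the bound
$$|b^{\rm sm}\circ v'|^2\le3\quad\text{for all }f\in\mathcal N\tag{6}$$
fails with probability at most $2e^{3kL-ckL^2}\le n^{-2}$. Here we used $kL\ge\log(en)$ and $L\ge L_0$.

*Step 4: large entries.* Since $\|b\|_\infty^2\le2k/n$, large entries exist only if $2k^2L^3>n$. Assume this, and put
$$m=\lceil192k^2L^4/n\rceil\le200k^2L^4/n\le k.$$
The vector $f$ is the mean of the random vector $\|f\|_1\operatorname{sgn}(f_I)e_I$, where $\mathbb P(I=i)=|f_i|/\|f\|_1$. Let $\tilde f$ be the average of $m$ independent copies. To make its possible values independent of $f$, modify the sampling as follows. With probability $\|f\|_1/\sqrt k$ output $\sqrt k\operatorname{sgn}(f_I)e_I$, and otherwise output $0$. The mean is still $f$.

Each coordinate of the image of a sample under $H$ is bounded by $\sqrt{2k/n}$. Hoeffding's inequality gives
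$$\mathbb P\big(|(H\tilde f)_j-b_j|>\lambda/4\big)\le2e^{-mn/(64k^2L^3)}\le2e^{-3L}\le\frac{k}{nL}.$$
For each $f\in\mathcal N$, fix an outcome $\tilde f$ with at most $k/L$ such coordinates $j$. The number of possible outcomes is at most
$$\binom{2n+m}{m}\le(3en/m)^m\le e^{3mL}\le\exp(CkL^5e^{-L}).$$

Group the net points according to $\tilde f$, and choose a representative $f^0$ from each group. Put $b^0=Hf^0$, and let $a^0$ keep the entries of $b^0$ whose square is at most $L/k$. By (5), the bound
$$|a^0\circ v'|^2\le3\quad\text{for all representatives}\tag{7}$$
fails with probability at most $2\exp(CkL^5e^{-L}-ck/L^2)$. This is at most $n^{-2}$, because $L\ge L_0$ and $k>\sqrt{n/(2L^3)}$.

*Step 5: assembling the bounds.* Assume (3), (6) and (7). If $b$ has large entries, let $J$ consist of the coordinates where $b$ or $b^0$ differs from $H\tilde f$ by more than $\lambda/4$, or where $(b^0_j)^2>L/k$. Then $|J|\le3k/L$. If $j\notin J$ and $|b_j|>\lambda$, then $|b_j-b_j^0|\le\lambda/2$, so $|b_j|\le2|a^0_j|$. If $b$ has no large entries, take $J=\emptyset$.

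By (6) and (7), the part of $b\circ v'$ outside $J$ has Euclidean norm at most $3\sqrt3$. By (4), its part on $J$ has $\ell_1$ norm at most $C\sqrt k$. Also $\|b\circ(v-v')\|_1\le C\sqrt k$. This proves (2).

Summing over $k$, the total failure probability is at most $p/2+2/n\le p$. If no $k$ has $L\ge L_0$, then (2) always holds. $\square$

**Proof of the upper bound.** Let $|x|=\sqrt n$ and $X=D_4HD_3v$, with $v$ as in Lemma 3. Since $X$ is symmetric, we may replace $h_K$ by its even part $h$. This is a norm with the same spherical mean.

Fix $v$ satisfying (2), and put $z=HD_3v/(16A)$. Let $I$ be a set of $k$ indices and $f$ a unit vector supported on $I$. By (2), $16\langle f,z\rangle$ is at most $\sqrt k$ plus a Rademacher sum of variance at most 1. A $\frac12$-net of size $5^k$ gives, for $s\ge\sqrt k$,
$$\mathbb P(|z_I|\ge s)\le5^ke^{-(8s-\sqrt k)^2/2}\le e^{-16s^2}.$$
In particular, for positive integers $l_j$,
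$$\mathbb P(|z_j|\ge l_j\text{ for all }j\in I)\le\prod_{j\in I}e^{-16l_j^2}.\tag{8}$$

For $a\in\mathbb R^n$ we have
$$\cosh(a_jz_j)\le\cosh a_j+\sum_{l\ge1}\mathbf 1_{\{|z_j|\ge l\}}\big(\cosh(2la_j)-1\big).$$
Multiply over $j$ and expand. All terms are nonnegative, so (8) yields
$$\mathbb Ee^{\langle a,D_4z\rangle}\le\prod_j\Big(\cosh a_j+\sum_{l\ge1}e^{-16l^2}\big(\cosh(2la_j)-1\big)\Big)\le e^{C|a|^2}.$$
For the last step, the sum over $l$ equals $\mathbb Ee^{a_j\zeta}-1$ for a fixed symmetric subgaussian variable $\zeta$. Talagrand's comparison theorem now gives $\mathbb E[h(X)\mid v]\le CA\,\mathbb Eh(G)$.

The vector $X$ is a homogeneous chaos of degree four. By Cauchy–Schwarz and moment equivalence, the event on which (2) fails contributes at most $C_4\sqrt p\,\mathbb Eh(X)$ to $\mathbb Eh(X)$. Choose $p=1/(4C_4^2)$. Then
$$\mathbb Eh(X)\le C\,\mathbb Eh(G)\le C\sqrt n\,M(K),$$
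and (1) finishes the proof. $\square$

**Proof of the lower bound.** Write $n=mN$, where $m\ge2$ is a power of two comparable to $\log n$. Then $H=H_m\otimes H_N$. Let
$$h_K(y)=\max_{l\le N}\Big(\sum_{i\le m}y_{il}^2\Big)^{1/2}.$$
Gaussian concentration gives $\mathbb Eh_K(G)\le\sqrt m+\sqrt{2\log N}$. Hence $\sqrt n\,M(K)\le C\sqrt{\log n}$.

Take $x=\sqrt N\,\mathbf 1_m\otimes e_1$, so that $|x|=\sqrt n$. Then $HD_1x=g\otimes\mathbf 1_N$ with $g=H_m\epsilon$. After $D_2$ and $I\otimes H_N$, the entries are $g_i(H_N\epsilon^i)_l$, for independent sign vectors $\epsilon^i$. The remaining factors $H_m\otimes I$ and $D_3$ preserve $h_K$.

Choose $i$ to maximize $|g_i|$, and apply Sudakov minoration to the rows of $H_m$ and of $H_N$:
$$\mathbb Eh_K(D_3HD_2HD_1x)\ge\mathbb E\|H_m\epsilon\|_\infty\;\mathbb E\|H_N\epsilon^1\|_\infty\ge c\sqrt{\log m\,\log N}.$$
This is at least $c\sqrt{\log\log n}\,\sqrt n\,M(K)$. $\square$

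## A.2 Proof of Lemma 1

We couple the spinner started at a unit vector $x$ with the spinner started at a uniform point $y$. The second remains uniform.

Write $\operatorname{abs}$ for the entrywise absolute value, and let $E_t$ be independent diagonal sign matrices. Put $a_1=\operatorname{abs}x$, $b_1=\operatorname{abs}y$, and
$$a_{t+1}=\operatorname{abs}(HE_ta_t),\qquad b_{t+1}=\operatorname{abs}(HE_tb_t).$$
Then $E_ta_t$ has the law of $D_tH\cdots HD_1x$, and $E_tb_t$ is uniform. Their mean squared distance is $2\delta_t$, where $\delta_t=1-\mathbb E\langle a_t,b_t\rangle$. The sequence $\delta_t$ is nonincreasing.

Fix $t\ge2$ and put $z_l=(a_{t,l},b_{t,l})\in\mathbb R^2$. The preceding block has balanced both vectors: Khintchine's inequality gives
$$\mathbb E\sum_l|z_l|^3\le Cn^{-1/2},\qquad\mathbb E\sum_l|z_l|^4\le Cn^{-1}.\tag{9}$$
With $F(s,s')=|ss'|$ and $\xi_j=\sqrt n\sum_lH_{jl}\epsilon_lz_l$, we have
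$$\langle a_{t+1},b_{t+1}\rangle=\frac1n\sum_jF(\xi_j).$$

Condition on the $z_l$. For $0<\eta\le1$, let $F_\eta(s,s')=\sqrt{s^2+\eta^2}\sqrt{s'^2+\eta^2}$. It differs from $F$ by at most $\eta(1+|s|+|s'|)$, and its third derivatives are at most $C\eta^{-2}(1+|s|+|s'|)$.

Replace the signs by standard Gaussians one at a time. All intermediate sums have second moment at most 4. By Taylor's formula, $\mathbb EF(\xi_j)$ changes by at most
$$C\eta+C\eta^{-2}\sum_l|z_l|^3.$$
For $\eta=n^{-1/6}$, this has expectation at most $Cn^{-1/6}$.

The resulting Gaussian has covariance $\Gamma_j=n\sum_lH_{jl}^2z_lz_l^T$. Put $\Gamma=\sum_lz_lz_l^T$. In the Walsh case $\Gamma_j=\Gamma$. In the Hartley case $nH_{jl}^2=1+\sin(4\pi jl/n)$, so Parseval's identity gives
$$\frac1n\sum_j\|\Gamma_j-\Gamma\|_F^2\le2\sum_l|z_l|^4.$$
We have $\|\Gamma_j^{1/2}-\Gamma^{1/2}\|\le\|\Gamma_j-\Gamma\|^{1/2}$. By (9), replacing every $\Gamma_j$ by $\Gamma$ therefore costs at most $Cn^{-1/4}$ on average.

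The matrix $\Gamma$ has unit diagonal and off-diagonal entry $\cos\theta=\langle a_t,b_t\rangle$, with $0\le\theta\le\pi/2$. For Gaussians $g,g'$ with this covariance, the classical arc-cosine formula gives
$$\mathbb E|gg'|=\cos\theta+\tfrac2\pi(\sin\theta-\theta\cos\theta)\ge\cos\theta+c(1-\cos\theta)^{3/2}.$$
By Jensen's inequality,
$$\delta_{t+1}\le\delta_t-c\delta_t^{3/2}+Cn^{-1/6}.$$
While $\delta_t$ exceeds a large multiple of $n^{-1/9}$, each step increases $\delta_t^{-1/2}$ by at least a constant. Hence $\delta_t\le C(t^{-2}+n^{-1/9})$. The schedule is $\sqrt{2\delta_t}$-mixing. $\square$

## A.3 Proof of Lemma 2

The count of systems is immediate. Recall that the systems act on $x$ in reverse order.

*Discretization.* On one complex line, the reflections with indices $0,\dots,p$ generate a dihedral group of order $2^{p+1}$. Each of these groups has index two in the next. The spinner of a phase layer therefore applies an independent uniform element of the largest group on each line.

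That group contains all rotations by $2^q$-th roots of unity. So the image of a unit vector can be coupled, within distance $\pi2^{-q}$, with its image under independent uniform phases. All the maps involved are isometries, and the errors add. At a total cost of $4q\pi2^{-q}$, we may assume that the phases are continuous.

*One round.* Couple two unit vectors $x,y$ as follows. At each layer, replace their coordinates by the moduli and then apply common phases. Treat the normal coordinate, if there is one, in the same way with a common sign. No step decreases $\langle x,y\rangle$, and after a round $\langle x,y\rangle\ge0$.

Let $P$ be the projection onto $W$, and put
$$G_W=|Px||Py|-\langle Px,Py\rangle.$$
This quantity does not increase during a round on $W$. We claim that the round decreases it, and hence increases $\langle x,y\rangle$, by at least $cG_W$ in expectation.

Let $a,b$ be the vectors of moduli at the standard layer. We may assume that both are nonzero. It suffices to show that the Fourier layer gains $c(|a||b|-\langle a,b\rangle)$. A pair of corresponding Fourier coordinates has the law of
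$$\xi=m^{-1/2}\sum_la_le^{i\theta_l},\qquad\xi'=m^{-1/2}\sum_lb_le^{i\theta_l},$$
with independent uniform angles. For $w=\xi\overline{\xi'}$,
$$\operatorname{Im}w=\frac1m\sum_{l<l'}(a_lb_{l'}-a_{l'}b_l)\sin(\theta_l-\theta_{l'}),\qquad\mathbb E(\operatorname{Im}w)^2=\frac{|a|^2|b|^2-\langle a,b\rangle^2}{2m^2}.$$
The gain in this coordinate is $|w|-\operatorname{Re}w\ge(\operatorname{Im}w)^2/(2|w|)$, and $\mathbb E|w|\le|a||b|/m$. By Cauchy–Schwarz and moment equivalence, the expected gain is at least
$$\frac{(\mathbb E|\operatorname{Im}w|)^2}{2\,\mathbb E|w|}\ge\frac cm\big(|a||b|-\langle a,b\rangle\big).$$
Summing over the $m$ coordinates proves the claim.

*Contraction.* For even $n$ we have $G_W=1-\langle x,y\rangle$, so each round contracts $\mathbb E|x-y|^2$ by a constant factor.

For odd $n$, consider a round on $W=e_n^\perp$ followed by one on $W'=e_1^\perp$. Let $\gamma_1,\gamma_2$ be their expected gains in inner product. Let $(x,y)$ be the state between them, and put $\omega_{ij}=x_iy_j-x_jy_i$. Then
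$$1-\langle x,y\rangle\le\sum_{i<j}\omega_{ij}^2,\qquad\sum_{i<j<n}\omega_{ij}^2\le2G_W,\qquad\sum_{1<i<j}\omega_{ij}^2\le2G_{W'}.$$
Only $\omega_{1n}$ is missing from the last two sums. The law of the pair is invariant under multiplication by the imaginary unit on $W$, so $\mathbb E\omega_{1n}^2=\mathbb E\omega_{2n}^2$. Therefore
$$\mathbb E(1-\langle x,y\rangle)\le2\,\mathbb EG_W+4\,\mathbb EG_{W'}\le C(\gamma_1+\gamma_2).$$
Before the first round, the left side was larger by $\gamma_1$. So each pair of rounds contracts the mean squared distance by a constant factor.

Starting $y$ from $\sigma$ gives mixing error $Ce^{-cq}+4q\pi2^{-q}$. $\square$

## A.4 Proof of Theorem 2

By Theorem 1, the support function of $\tau_{\mathcal C_4}K$ is $CM(K)$-Lipschitz. Its spherical mean is $M(K)$. By (1), a further $\alpha$-mixing schedule puts the support function within $C\alpha M(K)$ of $M(K)$ on the whole sphere. Apply Lemma 1 to $\mathcal C_{t-4}$ for (a), and Lemma 2 for (b). $\square$

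## A.5 Proof of Theorem 3

We write the Steiner symmetral as a spinner average perturbed by a martingale. If the symmetral nearly touches $B$, the martingale barely increases the expected length. We show that it then barely changes the average.

*Step 1: representation.* We have
$$S_uK=\{y+\tfrac12(s-s')u:\ y\perp u,\ y+su\in K,\ y+s'u\in K\}.$$
Introduce a multiplier $\eta\perp u$ for the constraint that the two points of $K$ have the same projection. With $R_u$ the reflection in $u^\perp$, the minimax theorem gives
$$h_{S_uK}(z)=\min_{\eta\perp u}\tfrac12\big(h_K(z+\eta)+h_K(R_uz-\eta)\big).\tag{10}$$
The minimum is attained because $B\subset K$.

Consider one system. Number its vectors $u_1,\dots,u_k$ in reverse order of application, and call the resulting symmetral $SK$. Iterate (10), choosing the branch at step $i$ by a uniform sign $\epsilon_i$. The reflections commute and preserve every $u_i^\perp$, so they can be collected on the left. This gives
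$$h_{SK}(z)=\mathbb Eh_K(DY),\qquad Y=z+\sum_i\epsilon_i\eta_i.\tag{11}$$
Here $D$ is the sign matrix with signs $\epsilon_i$, and $\eta_i\perp u_i$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$.

*Step 2: one system.* Put $A=\mathbb E|Y|$ and $\Delta=A-|z|\ge0$. We claim that every nonnegative, positively homogeneous, 2-Lipschitz function $\varphi$ satisfies
$$\mathbb E\varphi(DY)\ge\mathbb E\varphi(Dz)-7A^{3/4}\Delta^{1/4}.\tag{12}$$

We may assume $z\ne0$. Put $\theta=z/|z|$, $\theta_i=\langle\theta,u_i\rangle$ and $V=Y-|Y|\theta$. Since $|V|^2=2|Y|(|Y|-\langle Y,\theta\rangle)$, Cauchy–Schwarz gives $\mathbb E|V|\le\sqrt{2A\Delta}$.

Let $\mathbb P^*$ be the law on signs with density $|Y|/A$. Put $\mu_i=\mathbb E^*[\epsilon_i\mid\epsilon_1,\dots,\epsilon_{i-1}]$, with $\mu_i=0$ on null histories, and $a_i=\theta_i\operatorname{sgn}\mu_i$. Because $a_i$ depends only on earlier signs,
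$$\mathbb E[a_i\epsilon_i\langle Y,u_i\rangle]=\mathbb E[a_i\langle\eta_i,u_i\rangle]=0.$$
Substitute $Y=|Y|\theta+V$ and sum over $i$. As $\sum_ia_i^2\le1$, we obtain
$$A\sum_i\theta_i^2\,\mathbb E^*|\mu_i|\le\mathbb E|V|.$$

Couple signs of law $\mathbb P^*$ to independent uniform signs one at a time, with conditional probability of disagreement $|\mu_i|/2$. The two sign matrices $D^*$ and $D$ then satisfy
$$\mathbb E|D^*\theta-D\theta|^2=2\sum_i\theta_i^2\,\mathbb E^*|\mu_i|\le2\,\mathbb E|V|/A.$$
It follows that
$$\mathbb E\varphi(DY)\ge A\,\mathbb E\varphi(D^*\theta)-2\,\mathbb E|V|\ge A\,\mathbb E\varphi(D\theta)-2\sqrt{2A\,\mathbb E|V|}-2\,\mathbb E|V|.$$
Now (12) follows from $A\ge|z|$, $\Delta\le A$ and $2(2^{3/4}+2^{1/2})<7$.

*Step 3: all systems.* Apply (11) to the systems from last to first. This gives random vectors $Z_0=x,Z_1,\dots,Z_T$ with
$$1+\gamma:=h_{S_{\mathcal U}K}(x)=\mathbb Eh_K(Z_T).$$
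The numbers $A_j=\mathbb E|Z_j|$ are nondecreasing. Since $B\subset K\subset2B$, we have $A_0=1$ and $A_T\le1+\gamma\le2$.

Let $\varphi_j$ be the support function after Minkowski symmetrization along the first $j$ systems. Each $\varphi_j$ is admissible in (12). Conditioning on $Z_{j-1}$ and using Hölder's inequality,
$$\mathbb E\varphi_{T-j}(Z_j)\ge\mathbb E\varphi_{T-j+1}(Z_{j-1})-7\cdot2^{3/4}(A_j-A_{j-1})^{1/4}.$$
Summing over $j$ gives $1+\gamma\ge\varphi_T(x)-12T^{3/4}\gamma^{1/4}$. Since $\gamma\le1$, the theorem follows. $\square$

## A.6 Proof of Theorem 4

Let $r$ and $R$ be the best radii with $rB\subset K\subset RB$. No symmetrization increases $R/r$.

Let $0<\beta\le1$, and let $\mathcal U$ be a $(\beta/8)$-mixing schedule of $T$ systems. We claim that if $R/r\ge1+\beta$, then $S_{\mathcal U}$ decreases $\log(R/r)$ by at least $c\beta^4/T^3$. Normalize $r=1$.

If $M(K)\le(1+R)/2$, then $M(K)\le(1-\beta/4)R$. Since $h_K$ is $R$-Lipschitz,
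$$S_{\mathcal U}K\subset\tau_{\mathcal U}K\subset(1-\beta/8)RB.$$

Otherwise put $s=\beta/(R-1)\le1$ and $K'=(1-s)B+sK\subset K$. Then $B\subset K'\subset2B$ and $M(K')\ge1+\beta/2$. Mixing gives $h_{\tau_{\mathcal U}K'}\ge1+\beta/4$ on the sphere. By Theorem 3,
$$S_{\mathcal U}K\supset S_{\mathcal U}K'\supset\big(1+(\beta/52)^4T^{-3}\big)B.$$
This proves the claim.

With $\beta=1$ and $T\le C$, repeating the schedule $C\log\kappa$ times makes the body 2-round. Then take $\beta=\frac12,\frac14,\dots$, stopping at the first $\beta\le\varepsilon$. Passing from ratio $1+2\beta$ to ratio $1+\beta$ takes at most $C\beta^{-3}T^3$ repetitions, hence $C\beta^{-3}T^4$ systems. These counts do not depend on the body.

For (a), use Lemma 1 with an even $T\le C/\beta$. The concatenation is again a cyclic schedule, of length at most $C(\log\kappa+\varepsilon^{-7})$, and further bases do no harm. For (b), use Lemma 2 with $T\le C\log^2(2/\beta)$, so that $\beta^{-3}T^4\le C\beta^{-4}$. $\square$

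## A.7 Proof of Theorem 5

Treat each direction as a system and fix a unit vector $x$. The set $\Omega$ of possible values of $\pm Qx$ has at most $2^{N+1}$ points. Define
$$K=\{y\in2B:\ \langle y,w\rangle\le1\text{ for all }w\in\Omega\}.$$
Then $B\subset K\subset2B$ and $h_K=1$ on $\Omega$. By (1), the Minkowski symmetral lies in the slab $|\langle y,x\rangle|\le1$, and so does the Steiner symmetral. Both have inradius at most 1.

Put $d=2^{-(N+2)/(n-1)}$. A spherical cap of Euclidean radius $d$ has measure at most $d^{n-1}$. So at least half of the sphere is at distance at least $d$ from $\Omega$. In those directions the radial function $\rho$ of $K$ is at least $1+d^2/2$, and elsewhere it is at least 1.

Both $M(K)$ and the volume radius $(\int\rho^n\,d\sigma)^{1/n}$ are therefore at least $\int\rho\,d\sigma\ge1+d^2/4$. Minkowski symmetrization preserves the first and Steiner symmetrization preserves the second. In either case the final circumradius is at least $1+d^2/4$. $\square$
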